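# Limits of marginal location estimation in graphical models for skew continuous data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nodewise estimation of a generalized skew normal graphical model requires the location vector, which is currently estimated one variable at a time. We determine how well any such marginal method can do. Suppose that the skewing function is monotone and unknown, the scale matrix has eigenvalues bounded away from zero and infinity, and the Mahalanobis distance between the mean and the location is at least a fixed $b\in(0,\sqrt{2/\pi})$. With $n$ observations of $p$ variables, $2\le p\le n$, the minimax squared error of marginal estimators has order $\min(1,pn^{-1/\kappa(b)})$, against $p/n$ for unrestricted estimators. The integer $\kappa(b)$ is the number of moments needed to identify the location of one variable. We prove that $\kappa(b)=c_*b^{-2}+O\{\log(1/b)\}$ as $b\to0$, with an explicit constant $c_*\approx4.43$. Hence no polynomial relation between $n$ and $p$ makes marginal estimation uniformly consistent for every $b$. The slow rate passes to the nodewise regression coefficient of an absent edge.

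**Keywords** – skewness, minimax lower bound, moment matching, multiple roots, skew normal distribution

## 1 | INTRODUCTION

An undirected graphical model records which pairs of variables remain dependent given all the others. For skew continuous data, Nghiem et al. (2022) propose the generalized multivariate skew normal (GMSN) distribution, with density

$$f(\mathbf y)=2\phi_p(\mathbf y;\boldsymbol\xi,\boldsymbol\Sigma)\,G\{\mathbf a^\top(\mathbf y-\boldsymbol\xi)\},\tag{1}$$

where $G$ is a distribution function with $G(x)+G(-x)=1$, and $\mathbf a$ is their shape vector divided componentwise by the scales. They estimate the graph by nodewise regressions centred at the location $\boldsymbol\xi$, which differs from the mean. Their consistency theorem assumes that $p^5/n\to0$ and that the location and scales are known. In practice, they estimate each $\xi_j$ from the $j$th column of the data by a generalized method of moments. The criterion usually has several local minima, and they leave reliable estimation of the location as an open problem.

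The univariate problem has two known difficulties. First, estimating equations for the location have multiple roots; see Ma et al. (2005), Azzalini et al. (2010) and Potgieter and Genton (2013). Second, the Fisher information can be singular at normality. Chiogna (2005) obtains the rate $n^{-1/6}$ in the skew normal family. Hallin and Ley (2014) show that, in smooth skew-symmetric families, the rate for the skewness parameter at the point of symmetry is never worse than $n^{-1/8}$, and note that information about its sign can be lost. These rates are not uniform in the parameter. For finite mixtures, uniform rates are known to be slower than pointwise rates and to be governed by moment matching (Heinrich and Kahn, 2018; Wu and Yang, 2020). Ho and Nguyen (2019) relate rates in skew normal mixtures to systems of polynomial equations.

In this paper, we show that no choice of estimating equations or root selection rule repairs the marginal approach. We fix a lower bound $b$ on the skewness of the joint distribution and bound the eigenvalues of $\boldsymbol\Sigma$. The best uniform rate for estimating $\xi_j$ from its own column is then exactly $n^{-1/\{2\kappa(b)\}}$, where $\kappa(b)\sim c_*/b^2$ as $b\to0$. Marginal estimation of $\boldsymbol\xi$ can be uniformly consistent in Euclidean norm if and only if $p^{\kappa(b)}/n\to0$, whereas $p/n\to0$ suffices for joint estimation. For a suitable smooth $G$, the marginal rate is slower than any prescribed power of $n$ even when $G$ is known.

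Section 2 studies the marginal moments. Section 3 describes two estimators, and Section 4 gives the minimax rates and a consequence for nodewise regression. Section 5 concludes. The proofs are in the Appendix.

Throughout, $\phi$ and $\Phi$ are the standard normal density and distribution function, and $N$ is a standard normal variable independent of everything else. We write $\mathrm{He}_k$ for the monic Hermite polynomials orthogonal under $\phi$. For power series, $A\equiv_KB$ means equality of all coefficients through degree $K$. Positive constants $c$ and $C$ may change from line to line.

## 2 | MOMENTS OF THE MARGINAL DISTRIBUTIONS

By rescaling the argument of $G$, we take $\mathbf a^\top\boldsymbol\Sigma\mathbf a=1$. Put $g=2G-1$ and $\mathbf r=\boldsymbol\Sigma\mathbf a$. The index $W=\mathbf a^\top(\mathbf Y-\boldsymbol\xi)$ has density $(1+g)\phi$. The vector $\mathbf Y-\boldsymbol\xi-\mathbf rW$ is independent of $W$ and has distribution $N_p(\mathbf 0,\boldsymbol\Sigma-\mathbf r\mathbf r^\top)$. We measure skewness by

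$$m(g)=E(W)=\{(E\mathbf Y-\boldsymbol\xi)^\top\boldsymbol\Sigma^{-1}(E\mathbf Y-\boldsymbol\xi)\}^{1/2},$$

which lies between $0$ and $\sqrt{2/\pi}\approx0.798$.

Let $\mathcal G(b)$ be the set of odd nondecreasing functions $g:\mathbb R\to[-1,1]$ with $m(g)\ge b$. This set includes limits of skewing functions, such as step functions. Section 6.4 shows that excluding them does not change the rates.

Every component of $\mathbf Y$, and every linear combination of the components, has the form

$$X=\xi+rW+(\sigma^2-r^2)^{1/2}N,\qquad |r|\le\sigma.\tag{2}$$

We call $r$ the loading. The mean of $X$ is $\xi+u$, where $u=rm(g)$. For $k\ge3$, its $k$th cumulant is $r^k\lambda_k(g)$, where $\lambda_k(g)$ is the $k$th cumulant of $W$.

Define $\kappa(b)$ as the least integer $K$ with the following property: any two variables of the form (2), with skewing functions in $\mathcal G(b)$ and the same first $K$ moments, have the same location. Clearly $\kappa$ is nonincreasing. Let $x_0\approx3.5911$ solve $x\log x=x+1$, and put

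$$c_*=\pi^2x_0/8\approx4.43.$$

**Theorem 1** *Let $0<b<\sqrt{2/\pi}$.*

**(a)** *We have $\kappa(b)\ge4$, and $\kappa(b)\ge7$ if $b\le3/5$.*

**(b)** *For an absolute constant $C$, we have $\kappa(b)\le c_*b^{-2}+C$.*

**(c)** *Let $K_b=\lfloor c_*b^{-2}-18x_0\log(1/b)\rfloor$. For all sufficiently small $b$, there is a smooth, strictly increasing, symmetric distribution function $G_b$ for which $E(W)=b$ and all odd central moments of $W$ of order at most $K_b$ vanish. Consequently, $\kappa(b)>K_b$.*

In part (c), the variables $W-b$ and $b-W$ have locations $-b$ and $b$, yet share their first $K_b$ moments. Part (b) shows that this example is optimal up to the logarithmic term.

The estimator of Nghiem et al. (2022) uses absolute moments. The next result shows that spurious roots persist for these and for any other finite family of even functions of polynomial growth.

**Proposition 2** *Let $T_1,\dots,T_K$ be even measurable functions of at most polynomial growth. For every sufficiently small $\delta>0$, there is a smooth, strictly increasing, symmetric distribution function $G$ such that*

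$$E\{T_k(W)\}=E\{T_k(W-\delta)\}=E\{T_k(N)\},\qquad k=1,\dots,K.$$

With $T_k(x)=|x|^k$, the population version of their criterion vanishes both at the true value $(\xi,\sigma)=(0,1)$ and at $(\delta,1)$.

## 3 | MARGINAL AND JOINT ESTIMATION OF THE LOCATION

We observe $n$ independent copies of $\mathbf Y$. An estimator is called *marginal* if each $\hat\xi_j$ is a function of the $j$th column alone. This allows any normality pretest and any root selection rule based on that column.

The following steps construct a marginal and a joint estimator. They use $b$ and a constant $M$ such that the eigenvalues of $\boldsymbol\Sigma$ lie in $[1/M,M]$. Each optimization is carried out to within $n^{-1/2}$ over a fixed countable dense set.

*Step 1: Matching cumulants*

Given a univariate sample and an integer $K\ge4$, let $\hat\lambda_k$ be the cumulants of the empirical distribution. Choose $(\hat r,\hat g)$ to minimize

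$$\max_{3\le k\le K}|r^k\lambda_k(g)-\hat\lambda_k|\quad\text{over }|r|\le2\sqrt M,\ g\in\mathcal G(b),$$

and set $\hat u=\hat r\,m(\hat g)$. The marginal estimator applies this step to column $j$ with $K=\kappa(b)$ and returns $\bar y_j-\hat u$.

*Step 2: Finding a skewed direction*

The joint estimator begins with projection pursuit; see Loperfido (2010) for a related use in the skew normal case. For a unit vector $\mathbf v$, let $d_n(\mathbf v)$ be the Kolmogorov distance from the empirical distribution of $\mathbf v^\top\mathbf Y$ to the family of normal distributions. Compute it from the first half of the sample, and choose $\hat{\mathbf v}$ to maximize it.

*Step 3: Differencing*

Let $\hat u(\mathbf v)$ be the result of Step 1 for $\mathbf v^\top\mathbf Y$ on the second half of the sample, with $K=K_1$. The joint estimator is

$$\hat\xi_j=\bar y_j-\{\hat u(\hat{\mathbf v}+\eta\mathbf e_j)-\hat u(\hat{\mathbf v})\}/\eta,$$

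where $\mathbf e_j$ is the $j$th coordinate vector. The constants $K_1$ and $\eta$ depend only on $b$ and $M$, and are specified in the Appendix.

## 4 | THEORETICAL ANALYSES

Fix $0<b<\sqrt{2/\pi}$ and $M>1$. Let $\mathcal P_p(b)$ be the class of distributions (1) that satisfy the following conditions.

**Condition 1** The function $g=2G-1$ belongs to $\mathcal G(b)$.

**Condition 2** All eigenvalues of $\boldsymbol\Sigma$ lie in $[1/M,M]$.

Condition 1 keeps the joint distribution away from normality. Condition 2 is the eigenvalue condition of Nghiem et al. (2022). It implies $\sum_jr_j^2\le M$, so most loadings are necessarily small when $p$ is large. We write $\kappa=\kappa(b)$. The constants implied by $\asymp$ depend only on $b$ and $M$.

### 4.1 | Minimax rates for the location

**Theorem 3** *Let $2\le p\le n$, and take infima over all marginal estimators.*

**(a)** *For one component,*
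$$\inf_{\hat{\boldsymbol\xi}}\sup_{\mathcal P_p(b)}E(\hat\xi_1-\xi_1)^2\asymp n^{-1/\kappa}.$$

**(b)** *For the whole vector,*
$$\inf_{\hat{\boldsymbol\xi}}\sup_{\mathcal P_p(b)}E\|\hat{\boldsymbol\xi}-\boldsymbol\xi\|_2^2\asymp\min(1,\,pn^{-1/\kappa}).$$

**(c)** *For sufficiently small $b$, both lower bounds hold with $\kappa$ replaced by $K_b+1$ even if $G=G_b$ and $\boldsymbol\Sigma$ are known.*

The sample mean ignores skewness and has bounded risk. Part (b) therefore says that, while $n=O(p^\kappa)$, no marginal estimator improves on its worst-case risk by more than a constant factor. By Theorem 1(a), the condition $p^5/n\to0$ is already insufficient at $b=0.6$, about three quarters of the largest possible skewness.

The next theorem shows that the loss comes from treating the columns separately.

**Theorem 4** *Let $2\le p\le n$. With the infimum taken over all estimators,*
$$\inf_{\hat{\boldsymbol\xi}}\sup_{\mathcal P_p(b)}E\|\hat{\boldsymbol\xi}-\boldsymbol\xi\|_2^2\asymp p/n.$$
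*There is a constant $C_0=C_0(b,M)$ such that the joint estimator of Section 3 attains this rate when $n\ge C_0p$.*

### 4.2 | Effect on nodewise regression

The first step of the method of Nghiem et al. (2022) regresses each standardized variable on the others without an intercept. Let $\hat\beta_1^{(3)}$ be the coefficient of the third variable in the regression of the first. For fixed $p$ and known location, it is $O_p(n^{-1/2})$ when the edge $(1,3)$ is absent.

**Theorem 5** *Let $p=3$, and let $\hat\xi_1$ be any function of the first column. For the other two locations and the three scales, use the true values or any uniformly consistent estimators. Then, for some $c=c(b,M)>0$,*

$$\liminf_{n\to\infty}\ \sup P\left(|\hat\beta_1^{(3)}|\ge cn^{-1/(2\kappa)}\right)\ge3/8,$$

*where the supremum is over the distributions in $\mathcal P_3(b)$ under which $Y_1$ and $Y_3$ are independent given $Y_2$.*

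Thus a threshold on these coefficients that controls false edges uniformly must be at least of order $n^{-1/(2\kappa)}$.

## 5 | CONCLUDING REMARKS

Under Conditions 1 and 2, the number of moments needed to remove all spurious roots determines the minimax rate of marginal location estimation. This does not contradict the theory of Nghiem et al. (2022), which assumes a known location. It shows that their error bound for the regression coefficients cannot hold uniformly after a consistent marginal estimate of the location is substituted.

Our lower bounds concern marginal estimators and the regressions built on them, and do not restrict other ways of estimating the graph. The rates are for fixed $b$. The estimators of Section 3 serve to establish those rates, and we make no claim about their computational cost.

## 6 | APPENDIX: PROOFS

### 6.1 | Preliminaries

For bounded odd $g$, define the odd entire function $h_g(z)=\int g(x)\phi(x-z)\,dx$. For $g\in\mathcal G(0)$,

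$$|h_g(z)|\le e^{(\operatorname{Im}z)^2/2},\qquad h_g^{(k+1)}(0)=\int\mathrm{He}_k\,\phi\,dg.\tag{3}$$

In particular, $h_g'(0)=m(g)$. As $g$ ranges over $\mathcal G(0)$, the measure $dg$ ranges over the symmetric nonnegative measures of mass at most two.

For $X$ in (2), put $A(z)=h_g(rz)$, so that $u=A'(0)$. Then $E(e^{zX})=e^{\xi z+\sigma^2z^2/2}\{1+A(z)\}$. Removing the first two cumulants leaves

$$\Lambda_A(z):=e^{-uz+u^2z^2/2}\{1+A(z)\}=\exp\Big\{\sum_{k\ge3}r^k\lambda_k(g)z^k/k!\Big\}$$

near zero. For a second pair $(\tilde r,\tilde g)$, write $B(z)=h_{\tilde g}(\tilde rz)$ and $v=B'(0)$. The means and variances can always be matched by the choice of locations and scales. Hence, for $K\ge2$,

$$\kappa(b)>K\iff\Lambda_A\equiv_K\Lambda_B\text{ and }u\ne v\text{ for two pairs in }\mathbb R\times\mathcal G(b).\tag{4}$$

With $\delta=v-u$, define

$$F_{u,v}(z)=\frac{e^{(v^2-u^2)z^2/2}-\cosh\delta z}{\sinh\delta z},\qquad F_{u,u}(z)=uz.$$

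This function is odd, has derivative $u$ at zero, and satisfies $F_{u,v}(\theta z)=F_{\theta u,\theta v}(z)$. For bounded $u$ and $v$, coefficient by coefficient,

$$F_{u,v}(z)=uz+\tfrac12\delta u^2z^3+O(\delta^2).\tag{5}$$

**Lemma 6** *Let $u\ne v$. Then $\Lambda_{F_{u,v}}=\Lambda_{F_{v,u}}$. If $\Lambda_A\equiv_K\Lambda_B$, then $A\equiv_{K-1}F_{u,v}$. More generally, suppose $u,v$ are bounded and the coefficients of $\Lambda_A-\Lambda_B$ through degree $K$ are $O(\varepsilon)$. Then those of $A-F_{u,v}$ through degree $K-1$ are $O(\varepsilon/|\delta|)$.*

*Proof.* Direct calculation gives

$$\Lambda_{F_{u,v}}(z)=\frac{e^{-uz+v^2z^2/2}-e^{-vz+u^2z^2/2}}{\sinh\{(v-u)z\}},$$

which is symmetric in $(u,v)$. Next,

$$e^{vz-u^2z^2/2}(\Lambda_A-\Lambda_B)=e^{\delta z}(1+A)-e^{(v^2-u^2)z^2/2}(1+B).$$

The even part of the right side is $(A-F_{u,v})\sinh\delta z$. Dividing by $\sinh\delta z$ proves the remaining claims. ∎

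### 6.2 | Proof of Theorem 1

All constants in this subsection are absolute. We will use the following observation. If $h_g\equiv_K\tanh(bz)$, then

$$E\{e^{z(W-b)}\}\equiv_Ke^{z^2/2}/\cosh(bz).$$

The right side is even, so the odd central moments of $W$ vanish through order $K$. Comparing $W-b$ with $b-W$ gives $\kappa(b)>K$.

**Part (a).** If $g$ is a multiple of the sign function and $m=m(g)$, then $E(W^2)=1$ and $E(W^3)=2m$. The third cumulant of $X$ is therefore $u^3(2-m^{-2})$. Take two values of $m$ in $(\max\{b,2^{-1/2}\},\sqrt{2/\pi}]$, and choose the loadings so that both third cumulants equal one. The two values of $u$ differ, so $\kappa(b)\ge4$ by (4).

For $b=3/5$, let $\phi\,dg$ put mass $b(1-w)$ at zero and mass $bw/2$ at each of $\pm y$, where

$$wy^2=1-2b^2=0.28,\qquad wy^4=3-12b^2+16b^4=0.7536.$$

Then $w\approx0.1040$ and $y^2\approx2.6914$. The mass of $dg$ is $b\sqrt{2\pi}(1-w+we^{y^2/2})\approx1.948<2$, so $g$ is admissible. By (3), the first, third and fifth derivatives of $h_g$ at zero are $b$, $-2b^3$ and $16b^5$. Thus $h_g\equiv_6\tanh(bz)$ and $\kappa(3/5)\ge7$.

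**Part (b).** Suppose that $\Lambda_A\equiv_K\Lambda_B$ with $K\ge4$ and $u\ne v$. We may assume $|u|\le|v|$. If $u=0$, then $A=0$, whereas $F_{0,v}(z)=v^3z^3/12+\cdots$. This contradicts Lemma 6, so $u\ne0$.

Put $m=u/r=m(g)$, $w=v/r$ and $L=\max(m,|w-m|/2)\ge b$. Let $s=m/L$ and $t=w/L$. Then

$$h_g(z/L)\equiv_{K-1}F_{s,t}(z),\qquad 0<s\le|t|,\qquad\max(s,|t-s|/2)=1.$$

The odd function

$$D(z)=e^{z^2/(4b^2)}\{h_g(z/L)-F_{s,t}(z)\}$$

has a zero of order at least $K$ at the origin. By (3) and $L\ge b$,

$$|D(z)|\le\{1+|F_{s,t}(z)|\}\,e^{|z|^2/(4b^2)}.\tag{6}$$

*Case 1: $|t-s|=2$.* Let $R=\pi\sqrt{x_0}/2$, so that $\pi/2<R<\pi$. Since $s$ and $t$ are bounded, $|F_{s,t}|\le C$ on $|z|=R$. Its only poles inside this circle are $\pm i\pi/2$. The numerator there is $e^{-(t^2-s^2)\pi^2/8}+1\ge1$, so each residue has modulus at least $1/2$.

Let $k$ be the odd member of $\{K-2,K-1\}$. The function $D(z)z^{-k-1}$ is analytic at zero. It is odd, so its residues at $\pm i\pi/2$ are equal. The residue theorem and (6) give

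$$e^{-\pi^2/(16b^2)}(\pi/2)^{-k-1}\le CR^{-k}e^{R^2/(4b^2)}.$$

Taking logarithms,

$$k\le\frac{\pi^2(x_0+1)}{8b^2\log x_0}+C=c_*b^{-2}+C.$$

*Case 2: $|t-s|<2$.* Now $s=1$ and $t=1+d$ with $0<d<2$. On $|z|\le3/2$ we have $|dz|\le3<\pi$. Hence $F_{1,t}$ is analytic and bounded there, uniformly in $d$. For real $z\ge1$, the inequalities $(t^2-1)/2\ge d$ and $\sinh y\le ye^y$ give

$$F_{1,t}(z)-1\ge\frac{e^{dz^2}-e^{dz}}{\sinh dz}\ge z-1.$$

Since $|h_g|\le1$ on the real line, the Schwarz lemma and (6) yield

$$\tfrac14e^{25/(64b^2)}\le|D(5/4)|\le C(5/6)^Ke^{36/(64b^2)}.$$

As $11/64<\log(6/5)$, we obtain $K\le b^{-2}+C$. The two cases and (4) prove part (b).

The argument of Case 2 also applies to $F_{1,1}(z)=z$. We record the conclusion for later use:

$$g\in\mathcal G(b)\text{ and }h_g(z)\equiv_{K-1}m(g)z\quad\Longrightarrow\quad K\le b^{-2}+C.\tag{7}$$

**Part (c).** We first construct a monotone $g_0$ for which $h_{g_0}$ is close to $\tanh(bz)$, and then correct it.

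The first step uses the normal scale mixture representation of the logistic density (Andrews and Mallows, 1974; see also Biane et al., 2001). Let $V=\sum_{j\ge1}8\Gamma_j/\{\pi^2(2j-1)^2\}$, where the $\Gamma_j$ are independent gamma variables with shape two and scale one. Then $E(V)=2$, and the product formulas for $\cosh$ and $\cos$ give

$$E(e^{-Vy^2/2})=\cosh^{-2}y,\qquad E(e^{\theta V})=\cos^{-2}\sqrt{2\theta}\quad(0\le\theta<\pi^2/8).$$

Put $S=b^2V$ and $q_S(z)=\int_0^ze^{-Sy^2/2}dy$, so that $\tanh(bz)=bE\{q_S(z)\}$. For $S<1$, the map $g\mapsto h_g$ sends $q_S(x/\sqrt{1-S})$ to $q_S(z)$. Define

$$g_0(x)=\frac b\nu E\Big\{q_S\Big(\frac x{\sqrt{1-S}}\Big)1(S\le\tfrac12)\Big\},\qquad\nu=bE\{q_S(\infty)1(S\le\tfrac12)\}.$$

This function is odd and smooth, with limits $\pm1$. Since $bE\{q_S(\infty)\}=1$ and $q_S(\infty)=\{\pi/(2S)\}^{1/2}$,

$$0\le1-\nu\le b\sqrt\pi\,P(S>\tfrac12).$$

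Markov's inequality gives $P(V\le4)\ge1/2$. Hence, for $b^2\le1/8$,

$$g_0'(x)\ge bE\{e^{-Sx^2}1(S\le\tfrac12)\}\ge\tfrac12be^{-4b^2x^2}.\tag{8}$$

The remainder is

$$\tanh(bz)-h_{g_0}(z)=bE\{\omega(S)q_S(z)\},$$

where $\omega(S)=1$ for $S>1/2$ and $\omega(S)=1-1/\nu$ otherwise. Let $d_j$ be the coefficient of $z^{2j+1}$ in $e^{z^2/4}$ times this remainder. We have

$$e^{z^2/4}q_S(z)=z\int_0^1e^{(1-2S\tau^2)z^2/4}d\tau.$$

The exponential moments of $V$ justify termwise expectation near zero, so

$$|d_j|\le\frac b{4^jj!}E\{|\omega(S)|\max(1,2S-1)^j\}.$$

Take $K=K_b$. The tangent to the logarithm at $x_0$ gives $\log x\le(x+1)/x_0$ for all $x>0$. Hence, for $2j\le K$,

$$\max(1,2S-1)^j\le e^{\theta_1V},\qquad\theta_1=Kb^2/x_0\le\pi^2/8-18b^2\log(1/b).$$

With $\theta_2=\pi^2/8-b^2$ and $b$ small,

$$E\{e^{\theta_1V}1(S>\tfrac12)\}\le e^{-(\theta_2-\theta_1)/(2b^2)}E(e^{\theta_2V})\le Cb^9b^{-4}=Cb^5.$$

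This also gives $|1-1/\nu|\le Cb^5$. Therefore $|d_j|\le Cb^6/(4^jj!)$ for $2j\le K$.

Let $\psi_k$ be the Hermite functions, orthonormal in $L^2(\mathbb R)$. We use three classical identities: the Bargmann (1961) transform formula, the recurrence for derivatives, and Mehler's formula. They state that

$$\int\psi_k(x)\phi(x-z)dx=\frac{e^{-z^2/4}z^k}{(2^{k+1}k!\sqrt\pi)^{1/2}},\qquad\psi_k'=\sqrt{\tfrac k2}\,\psi_{k-1}-\sqrt{\tfrac{k+1}2}\,\psi_{k+1},$$

$$\sum_{k\ge0}\tau^k\psi_k(x)^2=\{\pi(1-\tau^2)\}^{-1/2}\exp\Big(-\frac{1-\tau}{1+\tau}x^2\Big),\qquad0<\tau<1.$$

Set

$$g=g_0+\sum_{2j+1\le K}\epsilon_j\psi_{2j+1},\qquad\epsilon_j=d_j\{2^{2j+2}(2j+1)!\sqrt\pi\}^{1/2}.$$

The first identity gives $h_g\equiv_K\tanh(bz)$. Since $(2j)!\le4^j(j!)^2$ and $K\le c_*b^{-2}$, we have $|\epsilon_j|\le Cb^5$.

It remains to check monotonicity. In Mehler's formula take $(1-\tau)/(1+\tau)=8b^2$, for which $\tau^{-K-1}\le C$. This gives $|\psi_k(x)|\le Cb^{-1/2}e^{-4b^2x^2}$ for $k\le K+1$. Hence $|\psi_k'(x)|\le Cb^{-3/2}e^{-4b^2x^2}$ for $k\le K$. Summing at most $K$ terms,

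$$|g'(x)-g_0'(x)|\le Cb^{3/2}e^{-4b^2x^2}.$$

By (8), $g'>0$ everywhere when $b$ is small. The correction is odd and vanishes at infinity, so $G_b=(1+g)/2$ has the required properties. ∎

### 6.3 | Proof of Proposition 2

The equality $E\{T_k(W)\}=E\{T_k(N)\}$ holds for every odd $g$. After discarding redundant functions, we may assume that $1,T_1,\dots,T_K$ are linearly independent modulo null sets.

As $\chi$ ranges over odd smooth functions of compact support, $(\phi\chi)'$ ranges over all even test functions with integral zero. An even function orthogonal to all of these is constant almost everywhere. We can therefore choose $\chi_1,\dots,\chi_K$ with $\int T_k(\phi\chi_l)'=1(k=l)$.

Take $g(x)=\tanh(\delta x/2)+\sum_lw_l\chi_l(x)$. With $s=\delta(y+\delta)/2$,

$$\phi(y+\delta)(1+\tanh s)=\phi(y)e^{\delta^2/2}(1-\tanh s)=\phi(y)\big[1-\delta y/2+O\{\delta^3(1+|y|^3)\}\big].$$

Since $T_k$ is even,

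$$E\{T_k(W-\delta)\}-E\{T_k(N)\}=O(\delta^3)+\sum_l\{\delta1(k=l)+O(\delta^2)\}w_l,$$

where the remainders do not depend on the $w_l$. For small $\delta$, all $K$ differences vanish at some $w_l=O(\delta^2)$. On the supports of the $\chi_l$, the derivative of $\tanh(\delta x/2)$ is at least $c\delta$. Hence $g$ is strictly increasing from $-1$ to $1$. ∎

### 6.4 | Proof of Theorem 3

The upper bounds rest on a stability result. For two pairs in $\mathbb R\times\mathcal G(b)$, let

$$\varepsilon_K=\max_{3\le k\le K}|r^k\lambda_k(g)-\tilde r^k\lambda_k(\tilde g)|.$$

Fix an integer $K_1\ge\kappa$ that exceeds the bound in (7).

**Lemma 7** *If $\max(|r|,|\tilde r|)=1$, then (i) $|u-v|\le C\varepsilon_{K_1}$ and (ii) $|u-v|^2\le C\varepsilon_\kappa$, where $C$ depends only on $b$.*

*Proof.* Suppose one of the claims fails, and put $\delta=v-u$. There is then a sequence of pairs along which $\varepsilon_{K_1}/|\delta|\to0$ in case (i), or $\varepsilon_\kappa/\delta^2\to0$ in case (ii).

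By Helly's selection theorem, we may assume that the loadings converge and that the skewing functions converge pointwise within $\mathcal G(b)$. The cumulants then converge by dominated convergence. The limiting pairs have $\varepsilon_\kappa=0$, so (4) shows that $u$ and $v$ have a common limit $u_0$. Since one loading has modulus one, $|u_0|\ge b$.

By changing the signs of both loadings and exchanging the pairs if necessary, assume $u_0>0$ and $\delta>0$. Then $r=u/m(g)$ is bounded away from zero.

In case (i), Lemma 6 and (5) show that the limit $g_\infty$ of $g$ satisfies $h_{g_\infty}\equiv_{K_1-1}m(g_\infty)z$. This contradicts (7).

In case (ii), put $J=\kappa-1\ge3$. Lemma 6 and (5) give, through degree $J$,

$$h_g(z)=m(g)z+\frac{\delta u_0^2}{2r^3}z^3+o(\delta).\tag{9}$$

Let $\mathcal C_k$ be the set of Taylor polynomials through degree $k$ of the functions $h_g$, $g\in\mathcal G(0)$. It is a convex subset of the odd polynomials of degree at most $k$, and it contains zero. By (3), every linear functional on this space acts as

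$$\ell(h_g)=\sum_{i\text{ even},\ i<k}\ell_ih_g^{(i+1)}(0)=\int P\phi\,dg,\qquad P=\sum_i\ell_i\mathrm{He}_i.$$

No nonzero functional vanishes on $\mathcal C_k$, so $\mathcal C_k$ has nonempty interior. Passing to the limit in (9) shows that $g_*=bg_\infty/m(g_\infty)$ satisfies $h_{g_*}\equiv_Jbz$. Thus $bz\in\mathcal C_J$. We show that it is neither a boundary point nor an interior point.

*Suppose $bz$ is a boundary point.* Some nonzero $\ell$ is then maximized over $\mathcal C_J$ at $bz$. By (3),

$$\int Q\phi\,dg_*=bE\{Q(N)\}\quad\text{for every polynomial }Q\text{ of degree less than }J.\tag{10}$$

Let $\mu=\sup_xP(x)\phi(x)\ge0$. The maximum of $\ell$ is $2\mu$, so $2\mu=bE\{P(N)\}=b\ell_0$. If $\mu=0$, then $P\le0$ and $E\{P(N)\}=0$, which forces $P=0$. Hence $\mu>0$ and $\ell_0>0$.

The measure $dg_*$ must be concentrated on the maximizers of $P\phi$, where $P'(x)=xP(x)$. Gaussian integration by parts and (10) give

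$$2b\ell_2=bE\{NP'(N)\}=\int xP'\phi\,dg_*=\mu\int x^2dg_*>0.$$

The last inequality holds because $\int x^2\phi\,dg_*=b$. Since $m(g)\ge b$, (9) now gives $\ell(h_g)>b\ell_0$ far enough along the sequence. This contradicts maximality.

*Suppose $bz$ is an interior point.* A linear map sends the relative interior of a convex set onto the relative interior of its image (Rockafellar, 1970, Theorem 6.6). Hence $bz+wz^\kappa$ is interior to $\mathcal C_\kappa$ for some $w$, with $w=0$ if $\kappa$ is even. For $v\ne b$ close to $b$, put

$$A(z)=F_{b,v}(z)+wz^\kappa,\qquad B(z)=F_{v,b}(z)+wz^\kappa.$$

By (5), the Taylor polynomials of $A(z)$ and $B(bz/v)$ belong to $\mathcal C_\kappa$. Both have slope $b$ at zero. Through degree $\kappa$, the series $A$ and $B$ therefore come from members of $\mathcal G(b)$, with loadings $1$ and $v/b$. Lemma 6 gives $\Lambda_A\equiv_\kappa\Lambda_B$, which contradicts (4). ∎

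#### 6.4.1 | Upper bounds

Apply Lemma 7 to the true pair and the fitted pair of Step 1, after dividing both loadings by $R=\max(|r|,|\hat r|)\le2\sqrt M$. The case $R=0$ is trivial. Part (ii) gives $|\hat u-u|^2\le CR^{2-\kappa}\varepsilon_\kappa$. Since $|\hat u-u|\le2R$,

$$|\hat u-u|^\kappa\le C\varepsilon_\kappa.$$

The variable $|X-\xi|$ is distributed as $\sigma|N|$, so its moments are uniformly bounded. Each $\hat\lambda_k$ is a fixed polynomial in the sample moments of $X-\xi$. Its mean squared error is thus $O(1/n)$. The definition of Step 1 and the triangle inequality give

$$E(\varepsilon_K^2)\le C/n\tag{11}$$

for each fixed $K$. By Jensen's inequality, $E(\hat\xi_j-\xi_j)^2\le Cn^{-1/\kappa}$. Summing over $j$ gives $Cpn^{-1/\kappa}$.

The sample mean is also marginal. Its risk is at most $\|\mathbf r\|_2^2+Mp/n\le2M$. This completes the upper bounds.

#### 6.4.2 | Lower bounds

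By the definition of $\kappa$, there are variables $X$ and $\tilde X$ of the form (2) with the same first $\kappa-1$ moments and $\Delta=|\xi-\tilde\xi|>0$. We translate both to have mean zero. The variable $tX+N$ again has the form (2), with the same $g$, location $t\xi$, loading $tr$ and squared scale $s^2=1+t^2\sigma^2$.

We use the moment matching calculation of Cai and Low (2011) and Wu and Yang (2020). The density of $tX+N$ is

$$f_t(x)=\phi(x)E(e^{txX-t^2X^2/2})=\phi(x)\sum_{k\ge0}\frac{t^kE(X^k)}{k!}\mathrm{He}_k(x).$$

Jensen's inequality gives $f_t\ge c\phi$ for $t\le1$. Also $E|X|^k\le C^k\sqrt{k!}$, and likewise for $\tilde X$. Hence, for small $t$,

$$\int\frac{(\tilde f_t-f_t)^2}{f_t}\le C\sum_{k\ge\kappa}\frac{t^{2k}\{E(X^k)-E(\tilde X^k)\}^2}{k!}\le Ct^{2\kappa}.$$

If $t\le cn^{-1/(2\kappa)}$ with $c$ small, the distributions of the two samples of size $n$ are within total variation distance $1/4$. Every function $\hat\xi$ of the sample then satisfies

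$$P(|\hat\xi-t\xi|\ge t\Delta/2)+\tilde P(|\hat\xi-t\tilde\xi|\ge t\Delta/2)\ge3/4.\tag{12}$$

Now let $1\le q\le p-1$ and $t=c\min\{q^{-1/2},n^{-1/(2\kappa)}\}$. Construct a GMSN distribution with skewing function $g$ and diagonal $\boldsymbol\Sigma$ as follows.

- The first $q$ components have location $t\xi$, scale $s$ and loading $tr$.
- The remaining components have location zero and scale one.
- The last component has loading $(1-qt^2r^2/s^2)^{1/2}$, and all other loadings are zero.

With $\mathbf a=\boldsymbol\Sigma^{-1}\mathbf r$, we have $\mathbf a^\top\boldsymbol\Sigma\mathbf a=1$. The distribution belongs to $\mathcal P_p(b)$ if $c$ is small. Construct a second distribution from $\tilde X$ in the same way.

For a marginal estimator, (12) applies to each of the first $q$ columns. Under one of the two distributions, the total risk over these columns is therefore at least $cqt^2$. Taking $q=1$ proves (a), and taking $q=p-1$ proves (b).

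For (c), use $X=W-b$ and $\tilde X=b-W$, with $G=G_b$. They share $K_b$ moments, and the two resulting distributions have the same $G$ and the same $\boldsymbol\Sigma$. ∎

The lower bounds remain valid if $G$ must be a smooth, strictly increasing distribution function. Given $g\in\mathcal G(b)$, mix in a small amount of the sign function to make $m(g)>b$. Convolve the result with a narrow normal density, and then add a multiple of $2\Phi(x/R)-1$, with $R$ large, to make the limits $\pm1$. These operations approximate $g$ in $L^1(\phi)$ within $\mathcal G(b)$. For each fixed $n$, they change the probabilities in (12) by an arbitrarily small amount.

### 6.5 | Proof of Theorem 4

For the lower bound, fix $G$ and $\xi_p$, and take $\boldsymbol\Sigma=\mathbf I$ and $\mathbf a=\mathbf e_p$. The first $p-1$ columns form a Gaussian location model, independent of the last column, with minimax risk $(p-1)/n$. If $n<C_0p$, the sample mean has risk at most $2M\le Cp/n$. It remains to treat $n\ge C_0p$.

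Let $d(\mathbf v)$ be the population version of $d_n(\mathbf v)$. The variable $W$ is not normal, because $E(W^2)=1$, $E(W^4)=3$ and $E(W)\ne0$. Its distance from the normal family is thus positive. This distance is continuous in $g$, so Helly's theorem bounds it below by some $d_0=d_0(b)\in(0,1]$. Therefore $\sup_{\mathbf v}d(\mathbf v)\ge d_0$.

Up to location and scale, $\mathbf v^\top\mathbf Y$ is distributed as $\rho W+(1-\rho^2)^{1/2}N$, where $\rho=\mathbf v^\top\mathbf r/(\mathbf v^\top\boldsymbol\Sigma\mathbf v)^{1/2}$. If $|\rho|\le1/2$, its Kolmogorov distance from $N(0,1-\rho^2)$ is at most

$$\frac{|\rho|E|W|}{\{2\pi(1-\rho^2)\}^{1/2}}\le2|\rho|.$$

The bound $d(\mathbf v)\le2|\rho|$ is trivial otherwise. Hence $d(\mathbf v)\le2\sqrt M|\mathbf v^\top\mathbf r|$ for all unit vectors $\mathbf v$.

Half-spaces have Vapnik–Chervonenkis dimension $p+1$. The largest difference between their empirical and true probabilities thus has expectation at most $C\sqrt{p/n}$. It exceeds its expectation by $x$ with probability at most $e^{-cnx^2}$ (Devroye and Lugosi, 2001, Chapters 2–4).

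For $C_0$ large, we therefore have $\sup_{\mathbf v}|d_n(\mathbf v)-d(\mathbf v)|\le d_0/8$ with probability at least $1-e^{-cn}$. On this event $d(\hat{\mathbf v})\ge d_0/2$, so

$$|\hat{\mathbf v}^\top\mathbf r|\ge r_0:=d_0/(4\sqrt M).$$

Set $\eta=r_0/(2\sqrt M)$, and condition on a first half of the sample in this event. The projections on $\hat{\mathbf v}$ and $\hat{\mathbf v}+\eta\mathbf e_j$ both have loadings of modulus between $r_0/2$ and $2\sqrt M$. Lemma 7(i) and (11) show that, for both directions, $\hat u(\mathbf v)$ estimates

$$u(\mathbf v)=\mathbf v^\top(E\mathbf Y-\boldsymbol\xi)$$

with mean squared error at most $C/n$. Since $u$ is linear, the difference quotient in Step 3 estimates $E(Y_j)-\xi_j$ at the same rate. Outside the event, this quotient is bounded by a constant. Hence $E(\hat\xi_j-\xi_j)^2\le C/n$, and summing over $j$ completes the proof. ∎

### 6.6 | Proof of Theorem 5

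Use $X$, $\tilde X$ and $t=cn^{-1/(2\kappa)}$ from Section 6.4.2. Let $(Y_2,Y_3)$ have density $2\phi(y_2)\phi(y_3)G\{(y_2+y_3)/\sqrt2\}$, and put

$$Y_1=t\xi+\sqrt2\,trY_2+(s^2-2t^2r^2)^{1/2}N.$$

This is a GMSN distribution with $\mathbf a=(0,1,1)^\top/\sqrt2$ and $\boldsymbol\Sigma\to\mathbf I$. It belongs to $\mathcal P_3(b)$ for large $n$. The variables $Y_1$ and $Y_3$ are independent given $Y_2$, and $Y_1$ is distributed as $tX+N$. Construct a second distribution from $\tilde X$ in the same way.

Write $\mathbf z_i=(y_{i2}-\hat\xi_2,y_{i3}-\hat\xi_3)^\top$. Under the first distribution,

$$y_{i1}-\hat\xi_1=\sqrt2\,tr\,z_{i1}+e+(s^2-2t^2r^2)^{1/2}N_i,$$

where $e=t\xi-\hat\xi_1+\sqrt2\,tr\,\hat\xi_2=t\xi-\hat\xi_1+o_p(t)$. Consistency of $\hat\xi_2$ and $\hat\xi_3$ gives

$$\frac1n\sum_i\mathbf z_i\mathbf z_i^\top=\mathbf I+o_p(1),\qquad\bar{\mathbf z}=\frac{m(g)}{\sqrt2}(1,1)^\top+o_p(1),\qquad\frac1n\sum_i\mathbf z_iN_i=O_p(n^{-1/2}).$$

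The scale estimates tend to one, and $n^{-1/2}=o(t)$. Therefore

$$\hat\beta_1^{(3)}=\{m(g)/\sqrt2+o_p(1)\}(t\xi-\hat\xi_1)+o_p(t).$$

The corresponding expansion holds under the second distribution. By (12), for each $n$, the error of $\hat\xi_1$ is at least $t\Delta/2$ with probability at least $3/8$ under one of the two. Since $m(g)$ and $m(\tilde g)$ are at least $b$, the result follows. ∎
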